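# The Efficiency Bound for Robust De-biased Inference up to Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

De-biased composite quantile regression gives confidence intervals for one coefficient of a sparse linear model with no moment condition on the noise. It keeps its fixed-dimensional efficiency when the sparsity $s$ is below about $n^{1/3}$. We ask how much efficiency any method can keep when $s$ is almost as large as $n$. For a known sub-Gaussian design distribution, an unknown smooth noise density, and $n\vee s^{2+\delta}\le p\le\exp(n^{o(1)})$, we find the exact minimax answer. The information per observation is the Fisher information while $s\log p\ll\sqrt n$. It then drops to the second-order Bhattacharyya information, and it does not drop again up to $s=n^{1-\delta}$. The loss is at most 36%, and this constant is sharp. Symmetric noise, such as Cauchy noise, incurs no loss, and the limiting efficiency of composite quantile regression is always attainable. The main tool shows that the marginal moments of an arbitrary sub-Gaussian vector agree with those of a Gaussian vector with a random covariance, up to an error that a first-stage estimator can be made to control.

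## 1 Introduction

We observe independent pairs from the linear model

$$Y_i=X_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

The covariates $X_i\in\mathbb R^p$ are centered with law $\mathbb P_X$ and covariance $\Sigma$. The noise is independent of them and has density $f$. The vector $\beta^*$ has at most $s$ nonzero entries. Our target is $\beta_1^*$, and we write $\Omega=[\Sigma^{-1}]_{11}$.

Zhao, Kolar and Liu (2014) de-bias an arbitrary first-stage estimator with the composite quantile score of Zou and Yuan (2008). Their intervals have the same efficiency relative to least squares as in fixed dimension. For sub-Gaussian designs they require $s=o(n^{1/3}/\log^{5/3}(p\vee n))$, and they observe that their tuning parameters trade efficiency against this scaling. We ask whether such a trade-off is intrinsic: *does the best attainable efficiency depend on the sparsity, and if so, how?*

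In fixed dimension the optimal asymptotic variance is $\Omega/I_1$, where $I_1$ is the Fisher information of $f$ (Bickel, 1982). Later work on quantile regression (Belloni et al., 2019) and on high-dimensional efficiency (Janková and van de Geer, 2018) concerns sparsity below $\sqrt n$. Past that point, some knowledge of the design is necessary for intervals of length $n^{-1/2}$ (Cai and Guo, 2017). With a known Gaussian design and Gaussian noise, the de-biased Lasso remains efficient up to nearly linear sparsity (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Robust losses have also been studied beyond $\sqrt n$ under Gaussian designs (Bellec et al., 2022). We take $\mathbb P_X$ as known and allow both the design and the noise to be non-Gaussian.

Let $S_k=f^{(k)}(\epsilon)/f(\epsilon)$ and

$$I_k=\min_{a_2,\dots,a_k}\mathbb E(S_1+a_2S_2+\dots+a_kS_k)^2.\tag{1.2}$$

Then $1/I_k$ is the bound of order $k$ of Bhattacharyya (1946). We show that the minimax variance, in the worst case over sub-Gaussian designs, is

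$$\frac{\Omega}{I_1}\quad\text{if } s\log p\ll\sqrt n,\qquad\qquad\frac{\Omega}{I_2}\quad\text{if } s\log p\gg\sqrt n\ \text{ and } s\le n^{1-\delta}.$$

We also prove that $I_2\ge\frac{16}{25}I_1$, with the best possible constant, and that $I_2\ge12(\int f^2)^2$. The last quantity is the information used by composite quantile regression as the number of levels grows.

The unexpected part is that there is only one transition. A first-stage error of size $r=\sqrt{s\log p/n}$ produces a bias of order $r^k$ in the $k$th term of the Taylor expansion of a score. The known remedy is a score that is orthogonal to order $k$ (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2024). It leads to the variance $\Omega/I_3$ beyond $s\log p=n^{2/3}$, to $\Omega/I_4$ beyond $n^{3/4}$, and so on. We show that when $\log p=n^{o(1)}$, every bias term of order three or more can be removed at no cost in variance. For example, under Cauchy noise the Fisher bound is attained for every sub-Gaussian design up to $s=n^{1-\delta}$. The only requirement on the first stage is some polynomial rate of convergence in Euclidean norm. The general estimator establishes attainability and is not computationally efficient.

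**Other related work.** Escanciano and Terschuur (2026) minimize variance within a class of second-order orthogonal moments. Our lower bound applies to all estimators. It combines the sparse mixture method, used for intervals by Cai and Guo (2017), with the fact that $f''/f$ is the score for neglected heterogeneity (Chesher, 1984). Data-driven weights for composite losses appear in Bradic et al. (2011), and fitting a score by a quadratic criterion goes back to Cox (1985).

Our moment theorem is related to the near-Gaussianity of typical projections (Diaconis and Freedman, 1984). Its proof uses a low-information decomposition in the spirit of Austin (2018) and Eldan (2020). We obtain the decomposition from the convex envelope view of strong data processing (Anantharam et al., 2013) and the link between data processing and Poincaré inequalities (Klartag and Ordentlich, 2024). Moment tensors were previously controlled through Poincaré inequalities by Kothari and Steinhardt (2017), and through Talagrand's comparison theorem by Diakonikolas et al. (2024).

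**Organization of this paper.** Section 2 constructs the estimator. Section 3 states the inference results, and Section 4 proves the upper and lower bounds. Section 5 concludes. The appendices prove the moment theorem and the inequalities for $I_2$.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The vector $G$ is standard Gaussian in $\mathbb R^p$. The standard normal law has distribution function $\Phi$, density $\varphi$ and $k$th moment $\gamma_k$. Mutual information is denoted by $\mathrm{MI}$. The symbols $\widetilde O$ and $\widetilde O_P$ hide fixed powers of $\log(np)$. Throughout, $p\ge3$.

## 2 Method

Fix $\rho\in(0,1/4]$. Let $\mathcal P$ be the class of centered laws on $\mathbb R^p$ with

$$\mathbb E\exp(u^TX)\le\exp(|u|^2/2)\ \text{ for all }u,\qquad\Sigma\succeq\rho\,\mathrm{Id}.\tag{2.1}$$

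We call a vector satisfying the first condition 1-sub-Gaussian. Other variance proxies are covered by rescaling.

### 2.1 Background on Composite Scores

The composite quantile score is a constant plus a sum of $K$ step functions. We smooth the steps and give them weights. Fix a dense sequence of distinct real numbers $b_1,b_2,\dots$, and put

$$\phi_0=1,\qquad\phi_i(t)=\Phi(t-b_i),\qquad\psi_w=\sum_{i=0}^Kw_i\phi_i.$$

Integration by parts gives $\mathbb E\psi_w'(\epsilon)=-\mathbb E[\psi_w(\epsilon)S_1]$ and $\mathbb E\psi_w''(\epsilon)=\mathbb E[\psi_w(\epsilon)S_2]$. Thus the constraint $\mathbb E\psi_w''(\epsilon)=0$, which removes the quadratic bias, reduces the available information from $I_1$ to $I_2$. We remove the higher-order biases by other means.

### 2.2 A Random Covariance for the Design

**Theorem 2.1.** Let $X\in\mathbb R^p$ be centered and 1-sub-Gaussian. On an extension of the probability space there is a random positive semidefinite matrix $Q$, with $\|Q\|\le8\lceil\log_2p\rceil$, that has the following property. For every $k\ge1$ and every random $q\times q$ matrix $B$ with $\|B\|\le1$, there is a deterministic seminorm $N$ on $\mathbb R^p$ such that

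$$\Big\|\mathbb E\Big[B\big\{(X^Td)^k-\gamma_k(d^TQd)^{k/2}\big\}\Big]\Big\|\le|d|^{k-1}N(d)\quad\text{for all }d\in\mathbb R^p,\tag{2.2}$$

and $\mathbb EN(G)\le C_k\log^{C_k}(pq)$. The constant $C_k$ depends only on $k$.

The matrix $B$ may depend on $(X,Q)$ in any way. In directions where $N(d)\ll|d|$, the marginal $X^Td$ therefore has nearly the moments of a normal variable with random variance

$$v_d=d^TQd.$$

Two facts make this useful. Since $\mathbb EN(G)$ is small, $\beta^*$ can be estimated in the seminorm $N$ at nearly the parametric rate. Since $Q$ is bounded, the relevant moments of $v_d$ can be learned through matrix concentration.

### 2.3 A Three-Step De-biased Estimator

Split the sample into $\mathcal D_0,\dots,\mathcal D_3$. The first three parts have size $n_0$, where $n/\log n\le n_0=o(n)$. Let $\widehat{\mathbb E}_a$ denote the average over $\mathcal D_a$. Let $\widehat\beta$ be any estimator computed from $\mathcal D_0$ such that

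$$\mathbb P(|\widehat\beta-\beta^*|\le r)\to1,\qquad r=r_n\le n^{-\alpha},\tag{2.3}$$

for a fixed $\alpha\in(0,1/2]$. Put $m=\lceil1/\alpha\rceil$, so that $r^{m+1}\le1/n$.

Draw each $Q_i$ from its conditional law given $X_i$, using independent randomization. Let $W$ be $W^*=[\Sigma^{-1}X]_1$ clipped to $[-\log n,\log n]$. Let $B$ be block diagonal with blocks

$$W^jQ^{\otimes a},\qquad j\in\{0,1\},\quad0\le a\le m.$$

Then $\|B\|=\widetilde O(1)$. Rescale $B$, apply Theorem 2.1, and add the resulting seminorms. This gives one seminorm $N$ with $\mathbb EN(G)=\widetilde O(1)$ for which (2.2) holds for this $B$ and all $k\le m$.

The residuals are $e=Y-X^T\widehat\beta$ on $\mathcal D_1$ and $e=Y-X^T\widetilde\beta$ on $\mathcal D_2\cup\mathcal D_3$, with $\widetilde\beta$ defined below. For $a=1,2$, let $\psi_a$ be the score $\psi_w$ with smallest $|w|$ satisfying

$$\widehat{\mathbb E}_a\psi_w^{(k)}(e)=a!\,\mathbb 1\{k=a\},\qquad k=0,\dots,m.\tag{2.4}$$

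**Step 1: refine the first stage.** Set

$$\check\beta=\widehat\beta+\Sigma^{-1}\widehat{\mathbb E}_1[X\psi_1(e)],\qquad\widetilde\beta\in\operatorname*{argmin}_{|\beta-\widehat\beta|\le r}N(\beta-\check\beta).$$

**Step 2: fit the variance of the remaining error.** Choose

$$\widehat d\in\operatorname*{argmin}_{|d|\le2r}\big\|\operatorname{Cov}(B,v_d)-\widehat{\mathbb E}_2[B\psi_2(e)]\big\|.$$

For a bounded random variable $v$, define $\kappa_k^\circ(v)$ by

$$\sum_{k\ge0}\kappa^\circ_k(v)t^k=\frac{\mathbb E[W\exp(t^2v/2)]}{\mathbb E\exp(t^2v/2)}.\tag{2.5}$$

Put $\widehat\kappa_k=\kappa_k^\circ(v_{\widehat d})$. Here and below, population expectations hold estimated quantities fixed.

**Step 3: de-bias.** Let $\psi_3$ solve the quadratic program

$$\widehat V=\min_w\widehat{\mathbb E}_3\psi_w(e)^2\quad\text{s.t.}\quad\widehat{\mathbb E}_3\psi_w'(e)=1,\quad\widehat{\mathbb E}_3\psi_w''(e)=0.\tag{2.6}$$

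The estimator is

$$\widehat\beta_1^d=\widetilde\beta_1+\widehat{\mathbb E}_3[W\psi_3(e)]-\sum_{k=3}^m\widehat\kappa_k\,\widehat{\mathbb E}_3\psi_3^{(k)}(e).\tag{2.7}$$

If a set of constraints is infeasible, we take $w=0$. The scores $\psi_1$ and $\psi_2$ may have large variance, but only $\psi_3$ affects the limit law.

## 3 Inference Results

The noise density does not change with $n$ and satisfies the following condition.

**Assumption 3.1.** The density $f$ is positive and twice continuously differentiable, and $\mathbb ES_1^2$ and $\mathbb ES_2^2$ are finite.

No moment of $\epsilon$ is required. The Gaussian, logistic, Gumbel, Student and Cauchy densities all qualify.

### 3.1 Asymptotic Normality

**Theorem 3.2.** Under Assumption 3.1 there are an integer $K_0(f,m)$ and numbers $V_K\downarrow1/I_2$ such that the following holds for each fixed $K\ge K_0$. Take any sequence of designs in $\mathcal P$ and of parameters $\beta^*$ for which (2.3) holds.

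(i) If $\log p=n^{o(1)}$, then $\widehat V\to V_K$ in probability and

$$\sqrt{n/\Omega}\,(\widehat\beta_1^d-\beta_1^*)\rightsquigarrow\mathcal N(0,V_K).$$

(ii) If $r^3=o(n^{-1/2})$, the same conclusion holds for any $p$ with $\widetilde\beta=\widehat\beta$ and $\widehat\kappa_k=0$.

(iii) If $r^2=o(n^{-1/2})$, one may also omit the second constraint in (2.6). The conclusion then holds with variances $V_K'\downarrow1/I_1$.

Since the sequences are arbitrary, normal intervals with standard error $(\Omega\widehat V/n)^{1/2}$ are uniformly valid over any class on which (2.3) is uniform. In case (ii), which corresponds to $s\log p=o(n^{2/3})$, de-biasing needs only the first row of $\Sigma^{-1}$ and one small quadratic program.

### 3.2 The Minimax Efficiency Bound

We state the lower bound for a general order $k$.

**Theorem 3.3.** Let $k\ge1$ and $\delta>0$. Let $f$ be positive and $k$ times continuously differentiable, with $S_1,\dots,S_k$ square integrable. Suppose that $s\ge2$, $p\ge n\vee s^{2+\delta}$, $s\log p=o(n)$, and

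$$\sqrt n\,s\Big(\frac{\log p}{n}\Big)^{k/2}\to\infty.\tag{3.1}$$

Then there are designs in $\mathcal P$, with bounded entries, diagonal $\Sigma$ and $\Omega=1$, for which every sequence of estimators $T_n$ satisfies

$$\limsup_n\inf_{\|\beta\|_0\le s}\mathbb P_\beta\big(\sqrt n|T_n-\beta_1|\le c\big)\le2\Phi(c\sqrt{I_k})-1\quad\text{for all }c>0.$$

The estimators may be randomized and may use both $\mathbb P_X$ and $f$.

To combine the two theorems, define the best coverage that can be guaranteed at a given interval length:

$$\mathcal C_n(c)=\inf_{\mathbb P_X\in\mathcal P}\ \sup_{T}\ \inf_{\|\beta\|_0\le s}\mathbb P_\beta\Big(|T-\beta_1|\le c\sqrt{\Omega/n}\Big).$$

**Theorem 3.4.** Suppose Assumption 3.1 holds, $2\le s\le n^{1-\delta}$, $p\ge n\vee s^{2+\delta}$ and $\log p=n^{o(1)}$. Then for every $c>0$,

$$\lim_n\mathcal C_n(c)=\begin{cases}2\Phi(c\sqrt{I_1})-1,&\text{if } s\log p/\sqrt n\to0,\\2\Phi(c\sqrt{I_2})-1,&\text{if } s\log p/\sqrt n\to\infty.\end{cases}$$

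*Proof.* Theorem 3.3 with $k=1$ and $k=2$ bounds the coverage from above.

For the converse we use Theorem 4.3 and Proposition 4.7 of Zhao et al. (2014). They apply to designs satisfying (2.1) when $f$ and $f'$ are bounded, $f$ is positive at the chosen quantiles, $p\to\infty$ and $s\log p=o(n_0)$. They show that penalized composite quantile regression on $n_0$ observations has error at most $r=C\sqrt{s\log p/n_0}$, with probability tending to one uniformly. The conditions on $f$ hold here because $f>0$ and $f'$, $f''$ are integrable.

In the second regime, apply Theorem 3.2(i). In the first, let $n_0/n\to0$ so slowly that $r^2=o(n^{-1/2})$, and apply Theorem 3.2(iii). Finally let $K\to\infty$. ∎

Some restriction on $p$ is necessary. For Cauchy noise, $\mathbb E[S_1S_2]=0$ and $\mathbb E[S_1S_3]=-3/4$, so $I_3<I_2=I_1$. If $s=2$ and $\log p\asymp n^{3/4}$, Theorem 3.3 applies with $k=3$ and rules out the variance $\Omega/I_2$. If instead $s\log p\asymp n^{3/4}$ with $p$ polynomial in $n$, that variance is attainable. The efficiency bound is therefore not a function of $s\log p$ alone.

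### 3.3 The Worst-Case Efficiency Loss

**Theorem 3.5.** Under Assumption 3.1:

(i) $\frac{16}{25}I_1\le I_2\le I_1$, and $16/25$ cannot be replaced by a larger constant.

(ii) $I_2=I_1$ if and only if $\mathbb ES_1^3=0$. In particular, this holds for symmetric noise.

(iii) $I_2\ge12(\int f^2)^2$.

With $K$ equally spaced levels, the variance factor of composite quantile regression tends to $1/\{12(\int f^2)^2\}$ as $K\to\infty$ (Zou and Yuan, 2008). By (iii), this efficiency can be matched up to $s=n^{1-\delta}$, even when the efficiency of maximum likelihood cannot. For Gumbel noise, for example, $I_1=1$ and $I_2=4/5$. The corresponding values are $3/4$ for composite quantile regression and $6/\pi^2\approx0.61$ for least squares.

## 4 Proof of Main Results

We use two standard inequalities. The first is Talagrand's comparison theorem (Vershynin, 2018, §8.6). If $\xi$ is centered and 1-sub-Gaussian, then for every seminorm $N$,

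$$\mathbb EN(\xi)\le C\,\mathbb EN(G),\tag{4.1}$$

with an absolute constant $C$. The second is the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1). For fixed $q_1\times q_2$ matrices $M_i$ and independent standard normal or Rademacher variables $\zeta_i$,

$$\mathbb E\Big\|\sum_i\zeta_iM_i\Big\|\le\sqrt{2\log(q_1+q_2)}\ \max\Big\{\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big\}^{1/2}.\tag{4.2}$$

### 4.1 Proof of Theorem 3.2

We begin with a cumulant expansion of a standard type (compare Barbour, 1986). It expresses the bias through the law of the residuals, so $f$ need not be known.

**Lemma 4.1.** Let $Z=X^Td$ with $|d|\le2r$, and let $e=\epsilon+Z$. Let $A$ be a square integrable function of $(X,Q)$ with values in a finite-dimensional space with seminorm $\|\cdot\|_*$. Put $\varsigma=\sup\{\|\mathbb E[A\zeta]\|_*:\mathbb E\zeta^2\le1\}$, and define $\kappa_k(A)$ by

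$$\sum_{k\ge0}\kappa_k(A)t^k=\frac{\mathbb E[A\exp(tZ)]}{\mathbb E\exp(tZ)}.$$

Then $\|\kappa_k(A)\|_*\lesssim\varsigma r^k$ for $k\le m$, and for each basis function $\phi=\phi_i$,

$$\Big\|\mathbb E[A\phi(e)]-\sum_{k=0}^m\kappa_k(A)\,\mathbb E\phi^{(k)}(e)\Big\|_*\lesssim\varsigma r^{m+1}.$$

*Proof.* The definition says that

$$\frac{\mathbb E[AZ^j]}{j!}=\sum_{k+l=j}\kappa_k(A)\frac{\mathbb EZ^l}{l!}.\tag{4.3}$$

Since $\mathbb E|Z|^j\lesssim r^j$ for each fixed $j$, the first claim follows by induction. All derivatives of $\phi$ are bounded, and $\epsilon$ is independent of $(A,Z)$. Taylor's theorem therefore gives

$$\mathbb E[A\phi(e)]=\sum_{j\le m}\frac{\mathbb E[AZ^j]}{j!}\mathbb E\phi^{(j)}(\epsilon)+O(\varsigma r^{m+1}),$$

$$\mathbb E\phi^{(k)}(e)=\sum_{l\le m-k}\frac{\mathbb EZ^l}{l!}\mathbb E\phi^{(k+l)}(\epsilon)+O(r^{m+1-k}).$$

Multiply the second line by $\kappa_k(A)$, sum over $k$, and use (4.3). ∎

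Since $\mathbb EZ=0$, we have $\kappa_0(A)=\mathbb EA$, $\kappa_1(A)=\mathbb E[AZ]$ and $2\kappa_2(A)=\operatorname{Cov}(A,Z^2)$.

We now work on the event in (2.3). When treating $\mathcal D_a$, we condition on the earlier subsamples.

**The weights.** The infinite matrix with entries $\mathbb E\phi_i^{(k)}(\epsilon)$, for $0\le k\le m$ and $i\ge0$, has rank $m+1$. To see this, suppose a combination of its rows with coefficients $c_k$ vanishes. The column $i=0$ gives $c_0=0$. Density of the $b_i$ then gives $\sum_{k\ge1}c_k\mathbb E\varphi^{(k-1)}(\epsilon-b)=0$ for all $b$. Taking Fourier transforms near the origin shows that every $c_k$ is zero.

Choose $K_0$ so that the columns $i\le K_0$ already have full rank. The empirical matrices converge in probability to the population matrix, because $r\to0$ and the $\phi_i^{(k)}$ are bounded and Lipschitz. Hence (2.4) is feasible with probability tending to one, and the weights of $\psi_1$ and $\psi_2$ are $O_P(1)$.

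The $\phi_i$ are linearly independent in $L^2(f)$. So the solution of (2.6) converges in probability to the unique solution $w^*$ of

$$V_K=\min\big\{\mathbb E\psi_w(\epsilon)^2:\ \mathbb E[\psi_w(\epsilon)S_1]=-1,\ \mathbb E[\psi_w(\epsilon)S_2]=0\big\},$$

and $\widehat V\to V_K$. We have $V_K=[\Gamma_K^{-1}]_{11}$, where $\Gamma_K$ is the Gram matrix of the projections of $S_1,S_2$ onto the span of $\phi_0,\dots,\phi_K$.

The union of these spans is dense in $L^2(f)$. Indeed, if $h$ is orthogonal to every $\phi_i$, differentiation in $b$ gives $(hf)*\varphi=0$, so $h=0$. Thus $\Gamma_K$ tends to the Gram matrix of $S_1,S_2$, and $V_K\downarrow1/I_2$. Without the second constraint, the same argument gives $V_K'\downarrow1/I_1$.

**Step 1.** Apply Lemma 4.1 with $d=\beta^*-\widehat\beta$, $A=\Sigma^{-1}X$ and the seminorm $N$. Jensen's inequality gives $N(u)\le\sqrt{\pi/2}\,|u|\,\mathbb EN(G)$, so $\varsigma=\widetilde O(1)$. Since $\phi_i$ is bounded, the vector $\sqrt{n_0}(\widehat{\mathbb E}_1-\mathbb E)[A\phi_i(e)]$ is sub-Gaussian with bounded variance proxy. By (4.1), its $N$-seminorm is $\widetilde O_P(1)$. Linearity in the weights and (2.4) now give, in the seminorm $N$,

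$$\widehat{\mathbb E}_1[A\psi_1(e)]=\sum_{k=0}^m\kappa_k(A)\widehat{\mathbb E}_1\psi_1^{(k)}(e)+\widetilde O_P(n^{-1/2})=\beta^*-\widehat\beta+\widetilde O_P(n^{-1/2}).$$

Thus $N(\check\beta-\beta^*)=\widetilde O_P(n^{-1/2})$. Since $\beta^*$ is feasible in Step 1, the new error $\Delta=\beta^*-\widetilde\beta$ satisfies

$$|\Delta|\le2r,\qquad N(\Delta)\le2N(\check\beta-\beta^*)=\widetilde O_P(n^{-1/2}).\tag{4.4}$$

From now on, $Z=X^T\Delta$ and $v=v_\Delta$.

**Step 2.** Apply the same argument with $A=B$ and the operator norm. Symmetrization and (4.2) take the place of (4.1), and we obtain

$$\widehat{\mathbb E}_2[B\psi_2(e)]=\operatorname{Cov}(B,Z^2)+\widetilde O_P(n^{-1/2}).$$

One block of $B$ is the constant 1. So (2.2) with $k=2$ and (4.4) allow us to replace $Z^2$ by $v$ in this display. The vector $\Delta$ is feasible in Step 2. Hence, with $c=\mathbb E(v-v_{\widehat d})$ and $\bar v=v_{\widehat d}+c$,

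$$\|\mathbb E[B(v-\bar v)]\|=\|\operatorname{Cov}(B,v-v_{\widehat d})\|=\widetilde O_P(n^{-1/2}).\tag{4.5}$$

For $1\le a\le m$, the difference $v^a-\bar v^a$ equals $v-\bar v$ times a fixed linear combination of monomials $c^iv^lv_{\widehat d}^{l'}$ with $i+l+l'=a-1$. We have $c=\widetilde O(r^2)$ and

$$v^lv_{\widehat d}^{l'}=u^TQ^{\otimes(l+l')}u,\qquad u=\Delta^{\otimes l}\otimes\widehat d^{\otimes l'},\qquad|u|\le(2r)^{l+l'}.$$

Since $W^jQ^{\otimes(l+l')}$ is a block of $B$, (4.5) gives

$$\mathbb E[W^j(v^a-\bar v^a)]=\widetilde O_P(r^{2a-2}n^{-1/2}),\qquad j\in\{0,1\}.\tag{4.6}$$

**The bias coefficients.** By (4.3), $\kappa_k(W)$ is a polynomial in the moments $\mathbb E[W^jZ^l]$, $j\in\{0,1\}$. In each monomial the orders $l$ add up to $k$. The coefficient $\kappa_k^\circ(v)$ is the same polynomial in $\gamma_l\mathbb E[W^jv^{l/2}]$. Moments of order $l$ of either kind are $\widetilde O(r^l)$.

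By (2.2) and (4.4), corresponding moments of order $l\ge1$ differ by $\widetilde O_P(r^{l-1}n^{-1/2})$. Therefore

$$\kappa_k(W)-\kappa_k^\circ(v)=\widetilde O_P(r^{k-1}n^{-1/2}).$$

The ratio (2.5) is even in $t$, so $\kappa_k^\circ(v)=\widehat\kappa_k=0$ for odd $k$. It is also unchanged when a constant is added to its argument, so $\widehat\kappa_k=\kappa_k^\circ(\bar v)$. For even $k$, (4.6) then gives $\kappa_k^\circ(v)-\widehat\kappa_k=\widetilde O_P(r^{k-2}n^{-1/2})$. In both cases,

$$\kappa_k(W)-\widehat\kappa_k=\widetilde O_P(r^2n^{-1/2})=o_P(n^{-1/2}),\qquad3\le k\le m.\tag{4.7}$$

The last equality uses $r\le n^{-\alpha}$ and $\log p=n^{o(1)}$.

**Step 3.** Sub-Gaussian tails give $\mathbb E(W-W^*)^2=O(n^{-2})$. Hence $\kappa_0(W)=O(1/n)$ and $\kappa_1(W)=\Delta_1+O(1/n)$. Apply Lemma 4.1 with $A=W$, for which $\varsigma=O(1)$. Every $\kappa_k(W)$ is $o(1)$, so

$$\mathbb E[W\psi_3(e)]=\sum_{k=0}^m\kappa_k(W)\widehat{\mathbb E}_3\psi_3^{(k)}(e)+o_P(n^{-1/2}).$$

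By the constraints in (2.6) and by (4.7), the right side equals

$$\Delta_1+\sum_{k=3}^m\widehat\kappa_k\widehat{\mathbb E}_3\psi_3^{(k)}(e)+o_P(n^{-1/2}).$$

Substituting into (2.7) gives

$$\begin{aligned}\widehat\beta_1^d-\beta_1^*&=(\widehat{\mathbb E}_3-\mathbb E)[W\psi_3(e)]+o_P(n^{-1/2})\\&=\widehat{\mathbb E}_3[W^*\psi_{w^*}(\epsilon)]+o_P(n^{-1/2}).\end{aligned}$$

The second equality uses the convergence of the weights, Chebyshev's inequality and $\mathbb E\{W\phi_i(e)-W^*\phi_i(\epsilon)\}^2\to0$. The final summands are centered, have variance $\Omega V_K$ with $1\le\Omega\le1/\rho$, and have bounded fourth moments. Since $|\mathcal D_3|/n\to1$, Lyapunov's theorem proves (i).

In case (ii), (4.7) holds with $\widehat\kappa_k=0$ because $\kappa_k(W)=O(r^k)$. In case (iii), the term $\kappa_2(W)=O(r^2)$ is negligible as well. ∎

### 4.2 Proof of Theorem 3.3

We hide $s_0=s-1$ weak signals among covariates whose conditional law depends slightly on the first covariate. The signals cannot be located, so they act as heterogeneous noise.

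**The design.** Let $\mathcal Lg=g'+\sum_{j=2}^ka_jg^{(j)}$, with the minimizing coefficients in (1.2), and let $\bar S=\mathcal Lf/f$. Then $\int\bar S^2f=I_k$, which is positive because the derivatives of $f$ are linearly independent. Define $\lambda>0$ by

$$8I_1n\lambda^2=\frac{\delta}{4+2\delta}\log p.$$

Fix a smooth density $\eta$ with compact support in $(-1,1)$, and let $\eta_\lambda(x)=\eta(x/\lambda)/\lambda$. Put

$$\nu_t=\frac{1}{2\lambda}\mathbb 1_{[-\lambda,\lambda]}-\frac{t}{s_0}\mathcal L\eta_\lambda.$$

This function has integral 1 and first moment $t/s_0$. By (3.1), we can choose $h_n\to\infty$ with $h_n=o(\sqrt n\,s_0\lambda^k)$. Since $|\mathcal L\eta_\lambda|\lesssim\lambda^{-k-1}$, we have $\nu_t=(1+o(1))/(2\lambda)$ on $[-\lambda,\lambda]$, uniformly in $|t|\le h_n/\sqrt n$. In particular, $\nu_t$ is a density for large $n$.

Take sets $\mathcal H_n\subset\mathbb Q\cap[-h_n,h_n]$ of size at most $\log p$ that eventually contain each rational. Let the first covariate $W$ be a random sign. For each $h\in\mathcal H_n$, form $s_0$ blocks, each containing $M=\lfloor(p-1)/(s_0|\mathcal H_n|)\rfloor$ covariates. With $\theta=h/\sqrt n$, each of these covariates has the form

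$$(U-\theta W/s_0)/\lambda,\qquad U\mid W\sim\nu_{\theta W}.$$

All the variables $U$ are independent given $W$. Any remaining covariates are independent random signs.

Given $W$, the other covariates are independent, centered, and supported on intervals of length 2. By Hoeffding's lemma the design is 1-sub-Gaussian. Its covariance is diagonal, with $\Sigma_{11}=1$ and all diagonal entries at least $1/3-o(1)$. So it belongs to $\mathcal P$ for large $n$.

For a given $h$, set $\beta_1=\theta$. Put the coefficient $\lambda$ on one covariate in each of the $s_0$ blocks belonging to $h$, chosen uniformly and independently. Set all other coefficients to zero. Then $Y=\epsilon+U_1+\dots+U_{s_0}$, where the $U_l$ belong to the chosen covariates. Given $W$, the response has density $g_{\theta W}$, where

$$g_t=f*\nu_t^{*s_0}.$$

Let $\bar{\mathbb P}_h$ be the law of the sample, averaged over the random support. Let $\mathbb P_h^\circ$ have the same design, with each response drawn from $g_{\theta W_i}$ independently of the other covariates.

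**The signals are hidden.** The divergence $\mathrm{KL}(\bar{\mathbb P}_h\,\|\,\mathbb P_h^\circ)$ is the mutual information between the responses and the other covariates, given $W_1,\dots,W_n$. Condition on these signs and apply the chain rule over the blocks, which are independent. Revealing all other blocks and their chosen indices can only increase each term. The divergence is thus at most $s_0$ times the mutual information between one block and $Y_i'=\epsilon_i+U_{iJ}$, $i\le n$. Here $J$ is uniform on $\{1,\dots,M\}$.

For one block, the likelihood ratio with respect to the product of the marginals is

$$\frac1M\sum_{j=1}^ML_j,\qquad L_j=\prod_{i=1}^n\frac{f(Y_i'-U_{ij})}{(f*\nu_{\theta W_i})(Y_i')}.$$

Under the product law and given the $Y_i'$, the $L_j$ are independent with mean one. For $U\sim\nu_t$ and large $n$,

$$\operatorname{Var}f(y-U)\le\Big(\int_{y-\lambda}^{y+\lambda}|f'|\Big)^2\le\int_{y-\lambda}^{y+\lambda}f\int_{y-\lambda}^{y+\lambda}\frac{f'^2}{f},\qquad\mathbb Ef(y-U)\ge\frac1{4\lambda}\int_{y-\lambda}^{y+\lambda}f.$$

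The ratio of this variance to this mean therefore has integral over $y$ at most $8\lambda^2I_1$. Hence $\mathbb EL_j^2\le(1+8\lambda^2I_1)^n$. Bounding relative entropy by the $\chi^2$-divergence and using $s^2\le p^{2/(2+\delta)}$, we get

$$\mathrm{KL}(\bar{\mathbb P}_h\,\|\,\mathbb P_h^\circ)\le\frac{s_0\exp(8I_1n\lambda^2)}{M}\lesssim p^{-\delta/(4+2\delta)}\log p\to0.\tag{4.8}$$

**Local asymptotic normality.** Differentiation gives

$$\partial_tg_t=-(\bar Sf)*\pi_t,\qquad\pi_t=\eta_\lambda*\nu_t^{*(s_0-1)}\le C\nu_t^{*s_0}.$$

By Cauchy–Schwarz, $(\partial_tg_t)^2/g_t\le C(\bar S^2f)*\pi_t$.

Along any sequence $t=O(n^{-1/2})$, both $\pi_t$ and $\nu_t^{*s_0}$ converge weakly to a point mass at zero, because $s\lambda^2\to0$. Hence $g_t\to f$, $\partial_tg_t\to-\bar Sf$ and $(\bar S^2f)*\pi_t\to\bar S^2f$ in $L^1$. Generalized dominated convergence gives $\partial_tg_t/\sqrt{g_t}\to-\bar S\sqrt f$ in $L^2$. Integrating in $t$,

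$$\sqrt n\big(\sqrt{g_{h/\sqrt n}}-\sqrt{g_0}\big)\to-\tfrac h2\bar S\sqrt f\quad\text{in }L^2.\tag{4.9}$$

Put $\xi_h=\{g_{hW/\sqrt n}(Y)/g_0(Y)\}^{1/2}-1$. Under $\mathbb P_0^\circ$ we have $\mathbb E\xi_h=-\mathbb E\xi_h^2/2$. By (4.9), $n\mathbb E\xi_h^2\to h^2I_k/4$ and $n\mathbb E(\xi_h-h\xi_1)^2\to0$. Since $g_0\to f>0$, (4.9) also gives the Lindeberg condition. Expanding $2\sum_i\log(1+\xi_{h,i})$ yields

$$\log\frac{d\mathbb P_h^\circ}{d\mathbb P_0^\circ}=hZ_n-\frac{h^2I_k}{2}+o_P(1),\qquad Z_n\rightsquigarrow\mathcal N(0,I_k).$$

**Conclusion.** For a prior $\Pi$ on finitely many rationals, the largest average probability of $|\sqrt nT_n-h|\le c$ under the laws $\mathbb P_h^\circ$ is

$$\mathbb E_0^\circ\max_{a\in\mathbb R}\sum_{h:|h-a|\le c}\Pi(h)\frac{d\mathbb P_h^\circ}{d\mathbb P_0^\circ}.$$

The likelihood ratios converge jointly in law to limits of mean one, so they are uniformly integrable. This expression therefore converges to its value in the experiment $\mathcal N(h,1/I_k)$. For uniform priors on increasingly long and fine grids, that value tends to $2\Phi(c\sqrt{I_k})-1$. By (4.8) and Pinsker's inequality, the same bound holds for the mixtures $\bar{\mathbb P}_h$. The worst-case coverage is at most the average coverage. ∎

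## 5 Conclusion and Discussion

Robust de-biased inference faces an intrinsic trade-off between efficiency and sparsity. In the range of Theorem 3.4 it consists of a single step at $s\log p\asymp\sqrt n$. The step costs at most 36%, vanishes for symmetric noise, and never takes the information below the limiting value for composite quantile regression.

Several questions remain open. The bound is a worst case over designs, and a particular design may allow more. Beyond $s\log p=n^{2/3}$, our estimator uses the whole design law, and we give no efficient algorithm for computing $Q$ and $N$. We have not determined the bound in that range when only $\Sigma$ is known. Nor do we treat the boundary $s\log p\asymp\sqrt n$, or the lower bound when $p<s^{2+\delta}$.

## A Proof of Theorem 2.1

We write $X$, up to a small remainder, as a martingale with $O(\log p)$ steps. After Gaussian smoothing, each step satisfies a Poincaré inequality. The matrix $Q$ is the sum of the conditional covariances of the steps.

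### A.1 A Martingale Decomposition

**Lemma A.1.** Let $X$ be centered, 1-sub-Gaussian and finitely supported. There is a finitely supported variable $\omega$, jointly distributed with $X$, such that:

(i) $\mathbb E|\mathbb E[X\mid\omega]|^2\le\frac12\mathbb E|X|^2$.

(ii) For $U=X+2G$ with $G$ independent of $(X,\omega)$, and every polynomial $g$,

$$\operatorname{Var}(g(U)\mid\omega)\le8\,\mathbb E[|\nabla g(U)|^2\mid\omega].$$

*Proof.* Let $\mu$ be the law of $X$. For a law $\nu$ on its support, let $\mathrm{Ent}(\nu)$ be the Shannon entropy and let $J(\nu)=\mathrm{MI}(X;U)$ when $X\sim\nu$. The function $\Psi=2J-\mathrm{Ent}$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite decomposition $\mu=\sum_\omega\pi_\omega\nu_\omega$ minimizes $\sum_\omega\pi_\omega\Psi(\nu_\omega)$ among all finite decompositions. This defines $\omega$.

Comparison with the trivial decomposition gives

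$$\mathrm{MI}(X;\omega)=\mathrm{Ent}(\mu)-\sum_\omega\pi_\omega\mathrm{Ent}(\nu_\omega)\le2J(\mu)\le\mathbb E|X|^2/4.$$

The last step uses the fact that $\mathcal N(x,4\,\mathrm{Id})$ has divergence $|x|^2/8$ from $\mathcal N(0,4\,\mathrm{Id})$. If $\nu$ has mean $u$, the variational formula for relative entropy gives

$$|u|^2=\mathbb E_\nu[u^TX]\le\mathrm{KL}(\nu\|\mu)+|u|^2/2.$$

So $\mathbb E|\mathbb E[X\mid\omega]|^2\le2\,\mathrm{MI}(X;\omega)$, which proves (i).

For (ii), fix $\nu=\nu_\omega$ and a function $h$ with $\mathbb E_\nu h=0$. For small $t$, split $\nu$ equally into $(1\pm th)\nu$, and let $\zeta$ be the sign. The split lowers the average entropy by $\mathrm{MI}(\zeta;X)$ and the average of $J$ by $\mathrm{MI}(\zeta;U)$. Minimality therefore gives $2\,\mathrm{MI}(\zeta;U)\le\mathrm{MI}(\zeta;X)$. As $t\to0$,

$$\mathrm{MI}(\zeta;X)=\tfrac{t^2}2\mathbb E_\nu h^2+O(t^4),\qquad\mathrm{MI}(\zeta;U)=\tfrac{t^2}2\mathbb E_\nu\big(\mathbb E_\nu[h\mid U]\big)^2+O(t^4).$$

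Thus conditional expectation from centered functions of $X$ to functions of $U$ has squared norm at most $1/2$. The same is true of its adjoint. By the Gaussian Poincaré inequality, under $\nu$,

$$\operatorname{Var}g(U)=\mathbb E\operatorname{Var}(g(U)\mid X)+\operatorname{Var}\mathbb E[g(U)\mid X]\le4\,\mathbb E|\nabla g(U)|^2+\tfrac12\operatorname{Var}g(U).$$

This proves (ii). ∎

Now let $X$ be as in Theorem 2.1. Let $X^{(0)}=\omega_0$ be its conditional expectation on a finite partition fine enough that $\mathbb E|X-X^{(0)}|^2\le1$. For $l=1,\dots,R=\lceil\log_2p\rceil$, generate $\omega_l$ from $X^{(l-1)}$ alone by Lemma A.1, and set

$$X^{(l)}=\mathbb E[X^{(l-1)}\mid\omega_l].$$

By Jensen's inequality every $X^{(l)}$ is 1-sub-Gaussian. Also $\mathbb E|X^{(R)}|^2\le2^{-R}p\le1$. Put

$$D_l=X^{(l-1)}-X^{(l)},\qquad\bar X=\sum_{l=1}^RD_l,\qquad\mathbb E_l=\mathbb E[\,\cdot\mid\omega_l,\dots,\omega_R].$$

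Then $\mathbb E|X-\bar X|^2\le4$. By the Markov property, $\mathbb E_lD_l=0$, and under $\mathbb E_l$ the vector $D_l+2G$ satisfies the inequality in Lemma A.1(ii).

### A.2 Bounds on Moment and Cumulant Tensors

Let $\Lambda_l(d)=\log\mathbb E_l\exp(D_l^Td)$ and $\Lambda=\sum_l\Lambda_l$. Define random symmetric tensors by the following expansions near $d=0$:

$$\exp\{D_l^Td-\Lambda_l(d)\}=\sum_{a\ge0}\langle P_{l,a},d^{\otimes a}\rangle,\qquad\Lambda(d)=\sum_{j\ge2}\langle T_j,d^{\otimes j}\rangle,$$

$$\mathcal E(d)=\exp\{\bar X^Td-\Lambda(d)\}=\sum_{j\ge0}\langle H_j,d^{\otimes j}\rangle.$$

Set $Q=2T_2=\sum_l\mathbb E_l[D_lD_l^T]$. For a tensor $A$, let $A_i$ denote its slice with first index $i$.

We first show that for every fixed tensor $A$ of order $a$,

$$\mathbb E_l\langle P_{l,a},A\rangle^2\le8^a|A|^2.\tag{A.1}$$

We may take $A$ symmetric. Let $\widetilde P_a(u)$ be the symmetric coefficient tensors of $\exp\{u^Td-\Lambda_l(d)-2|d|^2\}$. For $a\ge1$,

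$$\mathbb E_l\widetilde P_a(D_l+2G)=0,\qquad\partial_{u_i}\langle\widetilde P_a(u),A\rangle=\langle\widetilde P_{a-1}(u),A_i\rangle.$$

Induction with Lemma A.1(ii) proves (A.1) for $\widetilde P_a(D_l+2G)$. The average of this tensor over $G$ is $P_{l,a}$, so Jensen's inequality gives (A.1). The case $a=1$ yields $\|Q\|\le8R$.

The tensor $H_j$ is the symmetrization of a sum of at most $R^j$ products $P_{1,a_1}\otimes\dots\otimes P_{R,a_R}$ with $\sum a_l=j$. The factors with index greater than $l$ are functions of $\omega_l,\dots,\omega_R$. Applying (A.1) successively under $\mathbb E_1,\dots,\mathbb E_R$ therefore gives

$$\mathbb E\langle H_j,A\rangle^2\le L^{2j}|A|^2,\qquad L=\sqrt8\,R.\tag{A.2}$$

By (A.1), the $p^a\times p^b$ matrix $C_{ab}=\mathbb E_l[P_{l,a}P_{l,b}^T]$ has norm at most $8^{(a+b)/2}$. We have $P_{l,1}=D_l$ and $2P_{l,2}=D_l^{\otimes2}-\mathbb E_lD_l^{\otimes2}$. Hence

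$$\nabla\Lambda_l(d)=\sum_{b\ge1}C_{1b}\,d^{\otimes b},$$

$$\nabla^2\Lambda_l(d)=\mathbb E_lD_l^{\otimes2}+2\sum_{b\ge1}C_{2b}\,d^{\otimes b}-\sum_{a,b\ge1}(C_{1a}\otimes C_{1b})\,d^{\otimes(a+b)}.$$

Let $T_j^{[a]}$ denote $T_j$ arranged as a $p^a\times p^{j-a}$ matrix. Comparing coefficients and summing over $l$, we obtain

$$\|T_j^{[1]}\|\le C_jR\quad(j\ge2),\qquad\|T_j^{[2]}\|\le C_jR\quad(j\ge3).\tag{A.3}$$

### A.3 Completion of the Proof

Let $F(d)$ be a random homogeneous polynomial of degree $j\le k$. Call $F$ *negligible* if, for every $q$ and every random $q\times q$ matrix $B$ with $\|B\|\le1$, there is a seminorm $N$ such that

$$\|\mathbb E[BF(d)]\|\le|d|^{j-1}N(d),\qquad\mathbb EN(G)\le C_k\log^{C_k}(pq).$$

Rectangular matrices $B$ are covered by padding with zeros. We establish three facts.

**(a) If $F$ is negligible, so is $F(d)\langle T_j,d^{\otimes j}\rangle$ for $j\ge2$.** Apply the definition to $B\otimes T_j^{[1]}/(C_jR)$, which has norm at most one by (A.3). Then multiply by $\mathrm{Id}\otimes d^T$ on the left and by $\mathrm{Id}\otimes d^{\otimes(j-1)}$ on the right.

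**(b) For $j\ge3$, $\langle T_j,d^{\otimes j}\rangle$ is negligible.** Arrange the slices $T_{j,i}$ as $p\times p^{j-2}$ matrices, and take $N(d)=\mathbb E\|\sum_id_iT_{j,i}\|$. The two variance terms in (4.2) are $\|T_j^{[1]}\|^2$ and $\|T_j^{[2]}\|^2$. Both are bounded by (A.3).

**(c) For $j\ge1$, $\langle H_j,d^{\otimes j}\rangle$ is negligible.** Define the $q\times qp^{j-1}$ matrices $M_i=\mathbb E[B\otimes H_{j,i}^T]$, and take $N(d)=\|\sum_id_iM_i\|$. It remains to bound the two variance terms in (4.2).

For a unit vector $u$, the dual form of (A.2) gives

$$\sum_i|M_i^Tu|^2=\sum_{c=1}^q\big|\mathbb E[(B^Tu)_cH_j]\big|^2\le L^{2j}\,\mathbb E|B^Tu|^2\le L^{2j}.$$

This bounds the first term. The square root of the second term is the supremum of

$$\mathbb E\sum_iu_i^TBVH_{j,i}\tag{A.4}$$

over matrices $U=(u_1,\dots,u_p)\in\mathbb R^{q\times p}$ and $V\in\mathbb R^{q\times p^{j-1}}$ with $|U|=|V|=1$. We may take the rows of $V$ to be symmetric tensors. The identity $\nabla\mathcal E=(\bar X-\nabla\Lambda)\mathcal E$ shows that $jH_{j,i}$ is the symmetrization of

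$$\bar X_iH_{j-1}-\sum_{b=2}^jb\,T_{b,i}\otimes H_{j-b}.$$

Insert this into (A.4). Since $\bar X=H_1$, Cauchy–Schwarz and (A.2) bound the first part:

$$\big|\mathbb E[(UH_1)^TB(VH_{j-1})]\big|\le L^j.$$

For the part with index $b$, let $V_b\in\mathbb R^{q\times p^{b-1}}$ be the contraction of $V$ with $H_{j-b}$ over its last $j-b$ indices. By (A.2) and (A.3),

$$\Big|\mathbb E\operatorname{tr}\big(U^TBV_b(T_b^{[1]})^T\big)\Big|\le C_bR\,\mathbb E|V_b|\le C_bRL^{j-b}.$$

So (A.4) is at most $C_jR^j$, and (4.2) proves (c).

Now compare the terms of degree $k$ in

$$\exp(\bar X^Td)=\mathcal E(d)\exp\Big\{\tfrac12d^TQd+\sum_{j\ge3}\langle T_j,d^{\otimes j}\rangle\Big\}.$$

This writes $(\bar X^Td)^k-\gamma_k(d^TQd)^{k/2}$ as a linear combination of products, whose number and coefficients depend only on $k$. Each product has one factor of type (b) or (c), and all its other factors have the form $\langle T_j,d^{\otimes j}\rangle$ with $j\ge2$. By (a), the difference is negligible.

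Finally, $X$ and $\bar X=X^{(0)}-X^{(R)}$ are sub-Gaussian with bounded variance proxies. Cauchy–Schwarz gives

$$\mathbb E|(X^Td)^k-(\bar X^Td)^k|\le C_k|d|^{k-1}N_0(d),\qquad N_0(d)=\big[\mathbb E\{(X-\bar X)^Td\}^2\big]^{1/2}.$$

The seminorm $N_0$ satisfies $\mathbb EN_0(G)\le(\mathbb E|X-\bar X|^2)^{1/2}\le2$. This completes the proof. ∎

## B Proof of Theorem 3.5

Write $S=f'/f$ and $T=f''/f$, so that $S'=T-S^2$. Expectations are under $f$. For a continuously differentiable function $\chi$, integrating $(\chi(S)f)'$ gives

$$\mathbb E[S^2\chi'(S)-S\chi(S)]=\mathbb E[\chi'(S)T],\tag{B.1}$$

provided that $\chi(S)$ and each displayed term are integrable.

First take $\chi$ odd with $\chi'(x)=3(|x|\wedge M)^2$. Then $x^2\chi'(x)-x\chi(x)\ge2(|x|\wedge M)^4$. By (B.1) and Cauchy–Schwarz, $\mathbb E(|S|\wedge M)^4\le\frac94\mathbb ET^2$. Hence $\mathbb ES^4<\infty$, a fact also proved by Bobkov (2024). We may now take $\chi(x)=x^2$ and $\chi(x)=x^3$ to get

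$$\mathbb ES^3=2\,\mathbb E[ST],\qquad2\,\mathbb ES^4=3\,\mathbb E[S^2T].\tag{B.2}$$

Since $I_2=I_1-(\mathbb E[ST])^2/\mathbb ET^2$, the first identity proves (ii).

Expanding the squares and using (B.2) shows that, for every real $a$,

$$\mathbb E(S+aT)^2=\tfrac{16}{25}\,\mathbb ES^2+\mathbb E\big(\tfrac35S-aT+\tfrac43aS^2\big)^2.$$

Thus $I_2\ge\frac{16}{25}I_1$.

For sharpness, let $u=(1+e^{-x})^{-1}$ and take $f\propto u^3(1-u)^b$ with $b>0$. Then

$$S=(3+b)(1-u)-b,\qquad T=S^2-(3+b)u(1-u),$$

and $f\,dx$ is proportional to $u^2(1-u)^{b-1}du$. Let $b\downarrow0$, and note that $b^2\int_0^1(1-u)^{b-1}du=b\to0$. The unnormalized Gram matrix of $S$ and $T$ therefore converges to that of $3(1-u)$ and $3(1-u)(3-4u)$ under the measure $u^2(1-u)^{-1}du$. With $\upsilon\sim\mathrm{Beta}(3,2)$, it follows that

$$1-\frac{I_2}{I_1}\to\frac{\{\mathbb E(3-4\upsilon)\}^2}{\mathbb E(3-4\upsilon)^2}=\frac9{25}.$$

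This proves (i).

For (iii), let $F$ be the distribution function of $\epsilon$. Integration by parts gives, for every $a$,

$$\mathbb E\big[(F-\tfrac12)(S+aT)\big]=-\int f^2-a\int ff'=-\int f^2.$$

Since $\mathbb E(F-\frac12)^2=1/12$, the claim follows from Cauchy–Schwarz. ∎
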